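# The Exact Trade-off Between Index Size and Distance Computations for Nearest Neighbor Search in a Hypercube of Very High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yianilos showed that radius-limited search among uniformly distributed points can be done with an index size and a number of distance computations that are both independent of dimension. We determine how far the two can be reduced together.

The data are $n$ uniform points of $[-1,+1]^d$. A query is one of them, moved by a Gaussian vector of length about $2R\sqrt d$ and reflected back into the cube. The index is an arbitrary function of the data occupying $b\,n\log_2 n$ bits. The search sees the query and the whole index. Its only other access to the data is through $n^\gamma$ exact distances from the query to data points, which it chooses adaptively.

We prove that when $d$ exceeds a sufficiently large power of $n$, the best possible success probability tends to $\min\{1,\ b\,e^{-\pi^2R^2}/(1-\gamma)\}$. So in this range i) the optimal exponent for an index as large as Yianilos's tree is $1-e^{-\pi^2R^2}$, and ii) using measured distances to steer the search does not improve the trade-off. A simple pruned tree attains the bound for all $d\ge\ln^2 n$.

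## 1. Introduction

Most indexes for nearest neighbor search store a little information about each point, and use it to decide which distances to compute. In some, such as hash tables, the query alone determines the candidates. In others, such as vantage-point trees [Yia93] and neighbor graphs, each distance helps to select the next.

Yianilos [Yia02] studied uniform data in $[-1,+1]^d$, with a random query lying within $2R\sqrt d$ of a data point. His aggressively pruned tree computes about $n^\gamma$ distances, where $\gamma<1$ does not depend on $d$ and is of order $R$ for small $R$. Apart from its random projectors, the tree consists of an ordering of the points and a shape of linear size, which take $(1+o(1))\,n\log_2 n$ bits. We ask what is the best that can be done with that many bits, or with any constant multiple of them.

Let $x_1,\dots,x_n$ be independent and uniform in the cube, and let $J$ be uniform in $\{1,\dots,n\}$. The query is
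$$q=\operatorname{fold}(x_J+2Rg),$$
where $g$ is a standard normal vector, and fold reflects each coordinate at $\pm1$ until it lies in $[-1,1]$. This meets both assumptions in the analysis of [Yia02]. The query is uniform in the cube, and it lies within $2R\sqrt d$ of $x_J$ with probability tending to one. For $d\ge\ln^2 n$, the point $x_J$ is also its nearest neighbor with probability tending to one.

A *$(b,\gamma)$-scheme* has two parts.

- The construction maps the dataset to an index of $\lfloor b\,n\log_2 n\rfloor$ bits.
- The search receives $q$ and the index. It requests the exact value of $|q-x_i|$ for at most $n^\gamma$ adaptively chosen $i$, and succeeds if it then outputs $J$. We call each request a *probe*.

Both parts have unlimited computing power. They share a random string, independent of the data, which is not charged to the index. Any reordering of the points must be recorded in the index. Throughout,
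$$\lambda=e^{-\pi^2R^2}.$$

**Theorem 1.1.** *For each $R>0$ there is a $C$ such that the following holds for all fixed $b>0$ and $0\le\gamma<1$. If $n\to\infty$ and $d\ge n^C$, the best success probability of a $(b,\gamma)$-scheme is*
$$\min\Big\{1,\ \frac{b\lambda}{1-\gamma}\Big\}+o(1).$$
*Schemes with this success probability exist whenever $d\ge\ln^2 n$.*

The impossibility half needs very high dimension, and so it constrains every guarantee that is independent of $d$. For $b=1$, the least exponent that allows success probability $1-o(1)$ is $1-\lambda\approx\pi^2R^2$. At $R=0.1$ this is $0.094$, against $0.78$ in the worked example of [Yia02]. The theorem also shows that, in this range of $d$, an index of $o(n\log n)$ bits permits no polynomial saving over exhaustive search.

The main difficulty is adaptivity. A query near $x_j$ that probes $i$, and a query near $x_i$ that probes $j$, measure nearly the same quantity. One bit of the index might therefore serve two points. Allowing for this by direct counting loses a factor of about two in $b$, which for $b=1$ and small $R$ leaves no bound at all.

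We avoid the loss by showing that the distances to rarely probed points have almost no effect on how often a point is reached. The exceptions are too improbable for the index to exploit. This is Proposition 3.3, which derives a superpolynomial tail bound from the revealment inequality of Schramm and Steif [SS10].

Search with near-linear space has advanced considerably since [Yia02], notably in [Pan06] and [ALRW17]. Applied to the points as given, the spherical filters of [ALRW17] have exponent $(12+o(1))R^2$ as $R\to0$. Our tree uses filters of the same kind, after transforming each coordinate by the first eigenfunction of the interval. That function also appears in spectral hashing [WTF08].

Polynomial lower bounds are known when the form of the structure is restricted. They cover lists defined by data-independent regions [ALRW17], data-dependent hash functions with short descriptions [AR16], and metric trees with exact pruning [Pes13]. Bounds in the cell-probe model [PTW10] allow any structure, but give only about logarithmically many accesses for such instances. The black-box bounds of [KL05] concern general metric spaces.

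Closest to our result are the storage bounds for identification systems of Westover and O'Sullivan [WO08] and Tuncel [Tun09], in which the decoder has only a compressed database and makes no probes. The role of information contraction is familiar from that work and from Dubiner's bucketing codes [Dub10]. We know of no earlier bound that attains the hashing exponent while allowing both an arbitrary index and adaptive use of distances.

Some structures read stored points and hash them again during a search. McCauley [McC24] uses this to pass the list bound of [ALRW17]. Such structures lie outside our model.

Section 2 describes the tree. Section 3 analyzes it and then proves the matching bound. Section 4 compares exponents, and section 5 lists what remains open.

## 2. Algorithms

The tree has two parameters: $b'>0$, and a small $\epsilon$ with $0<5\epsilon<\sqrt\lambda$. For a point $x$, let $\hat x$ be the vector with coordinates $\sin(\pi x_k/2)$, scaled to unit length.

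**2.1. Construction:** The tree has $k=\lceil\sqrt{\ln n}\rceil$ levels and branching factor $B=2^{\lfloor (b'\log_2 n)/k\rfloor}$. Each level has $B$ independent standard normal vectors, taken from the shared random string. At each level a point $x$ descends to the child whose vector $u$ maximizes $\langle u,\hat x\rangle$. The index records the leaf of each point, using at most $b'\log_2 n$ bits per point.

**2.2. Search:** Put $\tau=\sqrt{2\ln B}$ and $\ell=(\sqrt\lambda-3\epsilon)\tau$. Starting at the root, the search enters every child whose vector satisfies $\langle u,\hat q\rangle\ge\ell$. It probes the points in the leaves it reaches and returns the closest. Projecting the query takes $kB=n^{o(1)}$ inner products.

## 3. Analysis

We begin with the tree. Let $m(u)$ be the mean of a query coordinate given that the corresponding coordinate of $x_J$ is $u$. The map $x\mapsto\operatorname{fold}(x+\sqrt t\,g)$ is Brownian motion reflected at the walls and run for time $t$. We denote its semigroup by $P_t$. It preserves the uniform measure $\mu$ and is positive definite.

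Hence $E[u\,m(u)]>0$ for uniform $u$. The mean squared difference per coordinate between $q$ and $x_J$ is therefore below the value $2/3$ for independent points. It is also below $4R^2$, since folding shortens displacements. Hoeffding's inequality now gives the claims about $x_J$ made in the introduction.

**Proposition 3.1.** *Let $d\ge\ln^2 n$. With probability $1-o(1)$, i) the search reaches $x_J$, and ii) it reaches at most $n^{1-b'(\sqrt\lambda-5\epsilon)^2+o(1)}$ other points.*

*Proof.* Folding does not change $\sin(\pi u/2)$, and
$$E\sin\big(\pi(u+2Rg_1)/2\big)=\sqrt\lambda\,\sin(\pi u/2).$$
By Hoeffding's inequality, with probability $1-o(1)$ we have $\langle\hat q,\hat x_J\rangle\ge\sqrt\lambda-\epsilon$, and $|\langle\hat q,\hat x_i\rangle|\le\epsilon$ for all $i\ne J$. Fix such data and query.

Consider one level and a point with $\langle\hat q,\hat x\rangle=c$. The vector $u$ chosen by $x$ satisfies
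$$\langle u,\hat q\rangle=cs+\sqrt{1-c^2}\,N,$$
where $s$ is the maximum of $B$ standard normals and $N$ is an independent standard normal. For large $B$ we have $\Pr[s<(1-\epsilon)\tau]\le\exp(-B^\epsilon)$ and $\Pr[|s|>2\tau]\le2B^{-3}$.

So $x_J$ is pruned at some level with probability at most $k(\exp(-B^\epsilon)+B^{-\epsilon^2})=o(1)$. Any other point survives one level with probability at most $3B^{-(\sqrt\lambda-5\epsilon)^2}$. The levels are independent and $B^k=n^{b'-o(1)}$, so Markov's inequality gives ii). □

This proves the existence half of Theorem 1.1. Given $0<p<\min\{1,b\lambda/(1-\gamma)\}$, choose $b'$ with $(1-\gamma)/\lambda<b'<b/p$, and then choose $\epsilon$ so that $1-b'(\sqrt\lambda-5\epsilon)^2<\gamma$. Put only the first $\lfloor pn\rfloor$ points in the tree, and truncate the search at $n^\gamma$ probes. The success probability is at least $p-o(1)$.

We turn to the impossibility half. Entropy $H$, mutual information $I$ and relative entropy $D$ are measured in nats. If an event has probability $s$ under one law and $h$ under another, and $D$ is the relative entropy of the first law with respect to the second, then data processing gives
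$$s\ln(1/h)\le D+1.\tag{1}$$
The constant $\lambda$ enters through the following known facts.

**Proposition 3.2.**

*i) $D(\nu P_t\,\|\,\mu)\le e^{-\pi^2t/4}D(\nu\,\|\,\mu)$ for every law $\nu$ on the cube.*

*ii) Adding $N(0,\sigma^2I)$ noise to a law and to the reference law $N(0,vI)$ multiplies their relative entropy by at most $v/(v+\sigma^2)$.*

*iii) If these two channels act independently on the two parts of a pair, relative entropy with respect to the product reference is multiplied by at most the larger of the two factors.*

*Proof.* The uniform measure on $[-1,1]$ satisfies $\operatorname{Ent}(f^2)\le(8/\pi^2)E f'^2$, and this inequality tensorizes [Wei80], [BGL14, Ch. 5]. The generator of $P_t$ is half the Laplacian, so i) is the usual entropy decay. Part ii) follows in the same way from the Gaussian logarithmic Sobolev inequality.

For iii), let the channels send $(y,w)$ to $(y',w')$, and let $\theta$ be the larger factor. Suppressing the reference laws,
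$$D(y',w')=D(y')+E\,D(w'\mid y')\le\theta D(y)+\theta E\,D(w\mid y')\le\theta D(y,w).$$
The last step uses convexity, since the law of $w$ given $y'$ is a mixture of its laws given $y$. □

The next proposition is the heart of the proof. It places no limit on the number of coordinates read.

**Proposition 3.3.** *Fix $\sigma_0,\epsilon,A>0$. Let $n$ be large in terms of these, and let $\kappa\ge1/n$ and $\sigma\ge\sigma_0$. Let $G$ and $N$ be independent standard normal vectors of any finite dimension. A randomized algorithm adaptively reads coordinates of $G+\sigma N$ and then accepts or rejects. Suppose that each coordinate is read with probability at most $\kappa$, and that the algorithm accepts with probability at most $\kappa$. Then $h(G)=\Pr[\text{accept}\mid G]$ satisfies*
$$\Pr[h(G)>n^\epsilon\kappa]\le n^{-A}.$$

*Proof.* We first give the argument of [SS10] in its Gaussian form. Suppose that a randomized algorithm reads each coordinate of $G$ itself with probability at most $\delta$, and outputs a bit $f$. Let $F=E[f\mid G]$, and let $F_k$ be its Hermite component of degree $k\ge1$. Let $\mathcal T$ be the transcript, including the coins.

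Given $\mathcal T$, the unread coordinates are independent standard normals. Substituting the read values into $F_k$ does not change the coefficient of a degree $k$ Hermite polynomial that involves only unread coordinates. Any one such polynomial involves at most $k$ coordinates, and so is untouched with probability at least $1-k\delta$. Hence $E\operatorname{Var}(F_k\mid\mathcal T)\ge(1-k\delta)\|F_k\|^2$, that is,
$$\|E[F_k\mid\mathcal T]\|^2\le k\delta\|F_k\|^2.$$
Since $\|F_k\|^2=E\big[f\,E[F_k\mid\mathcal T]\big]$, Cauchy–Schwarz gives $\|F_k\|^2\le k\delta\,EF$. Using $\sum_k k\|F_k\|^2=E|\nabla F|^2$ for the high degrees, we obtain for every integer $L\ge1$
$$EF^2\le(EF)^2+L^2\delta\,EF+E|\nabla F|^2/L.\tag{2}$$

We apply (2) to repetitions of the given algorithm. Put $Q=n^{-\epsilon}/\kappa\le n$. A *batch* consists of a Poisson number of runs, with mean $Q$, on the same $G$ but with independent noise and coins. Perform $r$ batches, and output 1 if each contains an accepting run. Then $F=\psi^r$, where $\psi=1-e^{-Qh}$, and we may take $\delta=rn^{-\epsilon}$. The moments $a_r=E\psi^r$ decrease with $r$, and $a_1\le Q\kappa=n^{-\epsilon}$.

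It remains to bound the gradient. We may assume $h>0$, since otherwise $h$ vanishes identically. Let $\phi$ be the acceptance probability as a function of the noisy input, so that $\nabla h=\sigma^{-1}E_N[\phi N]$. For a unit vector $z$ and $t>0$, Jensen's inequality gives
$$\exp\big(t\,E_N[\phi\langle z,N\rangle]/h\big)\le E_N[\phi\,e^{t\langle z,N\rangle}]/h\le e^{t^2/2}/h.$$
Optimizing over $t$ and $z$ yields $|\nabla h|^2\le2\sigma^{-2}h^2\ln(1/h)$. Now $Qhe^{-Qh}\le\psi$ and $F\le nh$, so
$$|\nabla F|^2\le2r^2\sigma^{-2}F^2\ln(n/F).$$
By the concavity of $u\ln(1/u)$,
$$E|\nabla F|^2\le2r^2\sigma^{-2}a_{2r}\ln(n/a_{2r}).$$

Let $r$ be bounded, and suppose that $a_{2r}\ge n^{-A-1}$. A suitable $L=O(\ln n)$ makes the last term of (2) at most $a_{2r}/2$. Therefore
$$a_{2r}\le2(1+rL^2)\,n^{-\epsilon}a_r\le n^{-\epsilon/2}a_r.$$
After $\lceil2(A+1)/\epsilon\rceil$ doublings we reach a constant $r$ with $a_r\le n^{-A-1}$. Finally, $h>n^\epsilon\kappa$ implies $\psi>1-1/e$, and Markov's inequality completes the proof. □

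To use this we need to treat distances as Gaussian variables separate from the points. The next two propositions justify doing so, even though the index may depend on both. Fix the shared random string, so that the index is a function $M$ of $X=(x_1,\dots,x_n)$. From here on $n$ is large, and no implied constant depends on $n$, $d$ or the scheme.

Put $v=3E\,m(u)^2$ and $\sigma^2=1-v$. The largest nontrivial eigenvalue of $P_{4R^2}$ is $\sqrt\lambda$, so $0<v\le\lambda$. Applying $m$ to each coordinate, define for $i\ne j$
$$K_{ji}=\frac{3\langle m(x_j),x_i\rangle}{\sqrt d},\qquad\rho_i=\frac{3|x_i|^2}{2\sqrt d}.$$
When $J=j$, write $e=q-m(x_j)$. For a search that knows $q$, probing $i\ne j$ is the same as learning
$$U_i=\frac{3(|q|^2-|q-x_i|^2)}{2\sqrt d}=K_{ji}-\rho_i+\frac{3\langle e,x_i\rangle}{\sqrt d}.$$

Let $\eta=n^{-20}$. Round $\rho_i$ to the nearest multiple $r_i$ of $\eta$, and put $Z=(M,r_1,\dots,r_n)$. Form $W$ from $K$ by adding independent $N(0,\eta^2)$ noise to each entry.

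Let $\Gamma$ be the centered Gaussian law under which the pairs $(W_{ij},W_{ji})$, $i<j$, are independent and each has its true covariance matrix. Under $\Gamma$ the entries of a row are independent $N(0,v+\eta^2)$ variables.

The pair $(K_{ij},K_{ji})$ has variances $v$ and covariance $(3E[u\,m(u)])^2$. This covariance is strictly less than $v$ by Cauchy–Schwarz, because $m$ is nonzero with $m'(1)=0$, and so is not linear. Thus the covariance matrix of a pair is nonsingular, uniformly in $n$ and $d$.

We think of the query as produced in two steps. For a fixed $t_0\in(0,4R^2)$, the channel $P_{t_0}$ takes $x_j$ to a point $y_j$, and $P_{4R^2-t_0}$ takes $y_j$ to $q$.

**Proposition 3.4.** *If $d\ge n^C$, with $C$ large in terms of $R$, then*
$$E\,D(\operatorname{law}(W\mid Z)\,\|\,\Gamma)+\sum_j I(y_j;Z,W)\le b\,n\ln n+O(n).$$

*Proof.* Call the first term $D_W$. For $i<j$ write $w=(W_{ij},W_{ji})$. Let $p(w\mid x_i,x_j)$ be its conditional density and $\Gamma(w)$ its reference density. Put
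$$\Lambda=E\ln\frac{p(w\mid x_i,x_j)}{\Gamma(w)}=O(\ln n).$$
We expand one quantity in two ways. The second expansion uses the independence of the points.
$$I(X;Z,W)=H(Z)+\binom n2\Lambda-D_W,\tag{3}$$
$$I(X;Z,W)=\sum_jI(x_j;Z,W)+\sum_{i<j}I(x_i;x_j\mid Z,W,x_{<i}).\tag{4}$$
Each $\rho_i$ has bounded variance, so $H(r_i)=O(\ln n)$. Hence (3) gives
$$I(X;Z,W)\le n^3.\tag{5}$$

We claim that each term in the last sum of (4) is at least $\Lambda-n^{-2}$. Condition on $(Z,W,x_{<i})$, and let $\nu,\nu'$ be the conditional laws of $x_i,x_j$. By (5), the quantity $\Delta=D(\nu\|\mu)+D(\nu'\|\mu)$ has mean at most $2n^3$. The Donsker–Varadhan inequality gives
$$I(x_i;x_j\mid Z,W,x_{<i})\ge E\ln p(w\mid x_i,x_j)-E\ln\iint p(w\mid x,x')\,d\nu(x)\,d\nu'(x').\tag{6}$$

As a function of $(K_{ij},K_{ji})$, the density $p$ has first and third derivatives $O(\eta^{-5})$. If $\nu=\nu'=\mu$, Lindeberg's replacement argument therefore shows that the double integral is $\Gamma(w)+O(\eta^{-5}d^{-1/2})$.

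In general, Marton's inequality [Mar86] couples $\nu$ to $\mu$ so that the number $s$ of differing coordinates has mean at most $\sqrt{d\Delta/2}$. Take this coupling independent of $x'$, and fix its outcome. Under $x'\sim\mu$, the resulting change in either entry of $K$ is centered and subgaussian with variance proxy $O(s/d)$. Under $x'\sim\nu'$, its mean absolute value is then $O(\sqrt{s(1+\Delta)/d})$, again by Donsker–Varadhan. Replace $\nu$ by $\mu$ in this way, and then $\nu'$. The double integral is at most $\Gamma(w)+\xi$, where
$$\xi=O\big(\eta^{-5}(1+\Delta)\,d^{-1/4}\big).$$

The vector $w$ is subgaussian, and $1/\Gamma(w)\le e^{O(1+|w|^2)}$. So there is a $\theta\in(0,1/2]$, depending only on $R$, with $E\,\Gamma(w)^{-2\theta}=O(1)$. Using $\ln(1+u)\le u^\theta/\theta$, Cauchy–Schwarz and Jensen's inequality,
$$E\ln\big(1+\xi/\Gamma(w)\big)=O\big((E\xi)^\theta\big)\le n^{-2}$$
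when $C$ is large. Together with (6), this proves the claim.

Comparing (3) and (4) now gives $D_W+\sum_jI(x_j;Z,W)\le H(Z)+1$. Subtract $\sum_jH(r_j)$ from both sides to obtain
$$D_W+\sum_jI(x_j;Z,W\mid r_j)\le H(M)+1\le b\,n\ln n+1.$$
By data processing, $I(y_j;Z,W)\le I(y_j;|x_j|^2)+I(x_j;Z,W\mid r_j)$. It remains to show that $I(y_j;|x_j|^2)=O(1)$.

The variance of $|x_j|^2$ is at most $d$, so its differential entropy is at most $\frac12\ln d+O(1)$. Given $y_j$, the coordinates of $x_j$ are independent, with densities bounded in terms of $t_0$. Their squares have densities $O(u^{-1/2})$ on $(0,1]$, and hence entropies bounded below. By the entropy power inequality, the conditional entropy of $|x_j|^2$ is at least $\frac12\ln d-O(1)$. □

**Proposition 3.5.** *Let $d\ge n^C$ with $C$ large, and fix $J=j$. Replace every $U_i$, $i\ne j$, by $W_{ji}-r_i+\sigma N_i$, where the $N_i$ are fresh standard normals. This changes the joint law of $(Z,W,q,(U_i)_{i\ne j})$ by $O(1/n)$ in total variation.*

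*Proof.* Make the replacements from the largest $i$ down. At step $i$, the lower answers are functions of $q$ and $x_{<i}$. The higher ones are functions of $Z$, $W$ and fresh noise. Put $\Omega=(Z,W,x_j,x_{<i})$. It suffices to show that the law of $U_i-W_{ji}+r_i$ given $(\Omega,q)$ is at expected distance $O(n^{-2})$ from $N(0,\sigma^2)$.

Given $\Omega$, the point $x_i$ has some law $\nu$ and is independent of $e$. The variable in question has the form $\zeta(x_i)+3\langle e,x_i\rangle/\sqrt d$, with $E|\zeta|\le2\eta$. By (5), $E\,D(\nu\|\mu)\le n^3$.

Put $L=n^5$. Let $\nu_0$ be the restriction of $\nu$ to the set where $d\nu/d\mu\le\exp(L)$, and let $\omega$ be its mass. Since $\int(\ln d\nu/d\mu)^+d\nu\le D(\nu\|\mu)+1$, we have $E(1-\omega)=O(n^{-2})$. We compare
$$\chi(t)=\int\exp\Big(\mathrm it\big(\zeta(x)+3\langle e,x\rangle/\sqrt d\big)\Big)\,d\nu_0(x)$$
with $\omega\exp(-\sigma^2t^2/2)$.

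First let $|t|>L$. Given $x_j$, the coordinates of $e$ are independent, centered and bounded, and their densities have uniformly bounded height and total variation. So their characteristic functions satisfy $|\varphi_k(u)|\le(1+cu^2)^{-1/2}$ for some $c>0$. For independent uniform $z,z'\in[-1,1]$ it follows that
$$E|\varphi_k(3u(z-z'))|\le(1+c'u^2)^{-1/4}$$
for some $c'>0$. Write $|\chi|^2$ as a double integral, average over $e$, and use $\nu_0\le\exp(L)\mu$. This gives
$$E_e|\chi(t)|^2\le\exp(2L)\,(1+c't^2/d)^{-d/4}.$$
As $d\ge L^2$, the integral of this over $|t|>L$ is at most $\exp(-c''L^2)$ for some $c''>0$. The same holds for the square of the Gaussian term.

Now let $|t|\le L$. Deleting $\zeta$ changes $\chi(t)$ by $O(L\eta)$ in mean square. Let $s_k=\operatorname{Var}(e_k\mid x_j)$ and $V(z)=(9/d)\sum_ks_kz_k^2$. For $z\in[-2,2]^d$, Lindeberg's argument gives
$$E_e\exp\big(3\mathrm it\langle e,z\rangle/\sqrt d\big)=\exp(-t^2V(z)/2)+O(L^3d^{-1/2}).$$

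Put $\bar s=(3/d)\sum_ks_k$, so that $E|\bar s-\sigma^2|=O(d^{-1/2})$. By Hoeffding's inequality, $V(x)$ and $V(x-x')$ are within $d^{-1/4}$ of $\bar s$ and $2\bar s$ respectively, outside a set whose $\mu\times\mu$ measure is exponentially small in $\sqrt d$. This remains negligible after multiplication by $\exp(2L)$. Expanding the square therefore gives
$$E\,|\chi(t)-\omega\exp(-\sigma^2t^2/2)|^2=O(L\eta+L^3d^{-1/4}).$$

The integral over all $t$ is thus $O(n^{-10})$. By Plancherel's theorem, the image of $\nu_0$ has a density at expected $L^2$ distance $O(n^{-5})$ from that of $\omega N(0,\sigma^2)$. On $[-n,n]$ the expected $L^1$ distance is then $O(n^{-4})$. The two measures have equal mass, and the Gaussian has negligible mass outside this interval, so the same bound holds on the whole line. Restoring the mass $1-\omega$ finishes the proof. □

We can now bound the success probability of any scheme.

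**Proposition 3.6.** *If $d\ge n^C$, with $C$ large in terms of $R$, then every $(b,\gamma)$-scheme succeeds with probability at most $b\lambda/(1-\gamma)+o(1)$.*

*Proof.* Fix $A>0$ and $\epsilon>0$ with $\gamma+2\epsilon<1$. Choose $t_0$ so that $e^{-\pi^2(4R^2-t_0)/4}\le\lambda+\epsilon$. Have the search finish by probing its output, so that it makes at most $T=n^\gamma+1$ probes. On impossible answers, define its behavior arbitrarily within this limit.

We bound the probability that $J$ is ever probed. Until that happens, the search sees only answers $U_i$ with $i\ne J$. By Proposition 3.5, at a cost of $O(1/n)$ we may assume the following. When $J=j$, the search is given $Z$ and $q$, and a probe of $i\ne j$ returns
$$Y_i=W_{ji}+\sigma N_i.$$

Condition on $Z$. In the *null experiment*, $q$ is uniform and $Y_1,\dots,Y_n$ are independent $N(0,v+\eta^2+\sigma^2)$ variables, independent of $q$. Put $\kappa=n^{\epsilon-1}T$. Call $i$ a *hub* if it is probed with probability greater than $\kappa$ in the null experiment. The set $\mathcal H$ of hubs depends only on $Z$, and has at most $n^{1-\epsilon}$ elements.

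Let $W^\circ$ consist of the entries of $W$ with neither index in $\mathcal H$. For $j\notin\mathcal H$, let $W_j^\circ$ be row $j$ of $W^\circ$, and let $W_j^{\mathcal H}=(W_{ji})_{i\in\mathcal H}$. Writing $\Gamma$ also for its marginals, and keeping the conditioning on $Z$ implicit, define
$$D_j=D(W_j^\circ\,\|\,\Gamma),\qquad D_j'=E\,D\big(\operatorname{law}(y_j,W_j^{\mathcal H}\mid W^\circ)\,\|\,\mu\times\Gamma\big).$$

The law $\Gamma$ is a product over pairs, and each pair meets two rows. Shearer's inequality for relative entropy [MT10] gives
$$\sum_{j\notin\mathcal H}D_j\le2D(W\|\Gamma).$$
Under $\Gamma$, the blocks $W_j^{\mathcal H}$ are independent of each other and of $W^\circ$. So the chain rule, superadditivity and convexity give
$$\sum_{j\notin\mathcal H}D_j'\le D(W\|\Gamma)+\sum_jE\,D(\operatorname{law}(y_j\mid W)\,\|\,\mu).$$
Averaging over $Z$ and applying Proposition 3.4,
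$$E\sum_{j\notin\mathcal H}D_j\le2b\,n\ln n+O(n),\qquad E\sum_{j\notin\mathcal H}D_j'\le b\,n\ln n+O(n).\tag{7}$$

For $j\notin\mathcal H$ and a vector $G$, let $h_j(G)$ be the probability of probing $j$ when $q$ and the hub answers are drawn as in the null experiment, while $Y_i=G_i+\sigma N_i$ for $i\notin\mathcal H$. This does not depend on $G_j$.

Regard $q$ and the hub answers as the coins of an algorithm that accepts when it probes $j$. After rescaling, Proposition 3.3 applies. It shows that the event
$$\mathcal B_j=\{h_j(W_j^\circ)>n^\epsilon\kappa\}$$
has probability at most $n^{-A}$ under $\Gamma$. By (1), its true probability given $Z$ is at most $(D_j+1)/(A\ln n)$.

Now condition on $W^\circ$ as well, and let $J=j$. The search differs from the experiment defining $h_j(W_j^\circ)$ only in the law of $q$ and the hub answers. These are obtained from $(y_j,W_j^{\mathcal H})$ by the two channels of Proposition 3.2. Both contraction factors are at most $\lambda+\epsilon$, because $v\le\lambda$ and $v+\sigma^2=1$. Applying (1) and averaging over $W^\circ$,
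$$\Pr[\,j\text{ is probed and }\mathcal B_j\text{ fails}\mid Z,\ J=j\,]\le\frac{(\lambda+\epsilon)D_j'+1}{\ln(1/(n^\epsilon\kappa))}.$$
The denominator is $(1-\gamma-2\epsilon)\ln n-O(1)$.

Finally, $J$ is uniform and independent of $(Z,W)$. Add the contributions of the hubs, of the events $\mathcal B_j$, and of the last display. By (7), the success probability is at most
$$n^{-\epsilon}+\frac{2b}{A}+\frac{(\lambda+\epsilon)\,b}{1-\gamma-2\epsilon}+o(1).$$
This holds uniformly over the shared random string. Since $A$ may be arbitrarily large and $\epsilon$ arbitrarily small, the proposition follows, and with it Theorem 1.1. □

The factor of two from shared distances appears in the first bound of (7). Proposition 3.3 makes it harmless by dividing it by $A$.

## 4. Numerical Comparison

Table 1 sets the exponents tabulated in [Yia02], for two of its per-node failure rates, beside the optimum at the same index size. The last column is the least $b$ for which a single probe suffices with probability $1-o(1)$.

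| $R$ | [Yia02], $10^{-2}$ | [Yia02], $10^{-4}$ | Optimal $\gamma$ at $b=1$ | $1/\lambda$ |
|---|---|---|---|---|
| 0.01 | 0.090 | 0.141 | 0.001 | 1.001 |
| 0.05 | 0.393 | 0.566 | 0.024 | 1.025 |
| 0.10 | 0.660 | 0.850 | 0.094 | 1.104 |
| 0.15 | 0.826 | 0.961 | 0.199 | 1.249 |
| 0.20 | 0.921 | 0.993 | 0.326 | 1.484 |

**Table 1.** Search exponents for an index of about $n\log_2 n$ bits.

Our entries are limits computed from Theorem 1.1. We have run no experiments, and the factors $n^{o(1)}$ in Proposition 3.1 may be significant for datasets of realistic size.

## 5. Concluding Remarks

In very high dimension, each bit stored per point removes exactly $e^{-\pi^2R^2}$ bits from the logarithm of the number of distance computations, to leading order, however the search is organized. Three questions remain.

- Proposition 3.3 does not involve $d$, but the passage to Gaussian distances requires $d\ge n^C$ for a large $C$. We do not know whether the bound holds when $d$ is polylogarithmic in $n$.
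- The experiments of [Yia02] do not reflect the query into the cube. Our tree prunes identically with and without reflection, but we have proved its optimality only for reflected queries.
- The theorem counts distance computations and places no charge on work inside the index. It gives no lower bound on running time once $b\ge1/\lambda$.
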